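\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SPD}{\mathbb S_{++}}
\newcommand{\Pd}{\mathscr P}
\newcommand{\U}{\mathcal U}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\dai}{d_{\mathrm{AI}}}
\newcommand{\dd}{\mathrm d}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\one}{\mathbf 1}

\title{Composition of Secant Updates:\\ Classification and Batching Defect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
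Secant equations \(PA=B\) can be imposed on a positive definite matrix all at
once or in nested stages. We ask which update rules give the same matrix both
ways. In every dimension \(d\ge4\) we determine all such rules that are
continuous and covariant under linear changes of variables. No variational
principle, differentiability, or low-rank form is assumed. The rules are the
block Shanno updates with constant parameter, together with BFGS and DFP sized
by an explicit trace or determinant factor. The classification fails for
\(d=3\).

On determinant-one matrices exactly two rules remain, normalized BFGS and
normalized DFP. Consequently the affine-invariant Riemannian projection depends
on the batching, and no other symmetric invariant divergence removes the
dependence. We determine the order of this obstruction. For initial matrices
within distance \(r\) of the constraints, every self-dual determinant-one rule
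has worst-case batching defect at least \(c\min\{r,r^3\}\), with \(c>0\)
independent of the rule and the dimension. The Riemannian projection attains
this order. When the determinant is free, block Hoshino is the only self-dual
rule in the classification. It is the projection for the S-divergence, which we
show to be, up to scale, the only symmetric invariant \(C^1\) divergence with an
exact Pythagorean law on all secant fibers.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Quasi-Newton methods and adaptive preconditioners learn a positive operator from
its action on a few vectors. An observation restricts the operator to a fiber
\[
  F(A,B)=\{P\succ0:PA=B\},
\]
and an update rule \(\U_F\) moves the current estimate into that fiber.
\citet{li2026} shows that the determinant-one fibers are totally geodesic for
the affine-invariant Riemannian metric (AIRM), takes the nearest point as the
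canonical update, and recovers an inverse Hessian shape by projecting onto
nested fibers. The variational reduction behind that construction is
associative: hidden variables can be eliminated in stages without changing the
optimal value.

We ask whether the selected matrices have the corresponding property,
\begin{equation}
  \U_{F'}\circ\U_F=\U_{F'}\qquad\text{whenever }F'\subset F.
  \label{eq:composition}
\end{equation}
Under \eqref{eq:composition}, the final estimate depends only on the initial
matrix and the accumulated observations. Otherwise it also records how the
observations were divided into rounds. Euclidean projections onto nested affine
spaces satisfy \eqref{eq:composition}. Total geodesy does not imply it.

It turns out that \eqref{eq:composition} determines the update up to one
parameter and a finite choice. In coordinates where \(F=\{I_m\oplus S\}\) and
\(P=\left(\begin{smallmatrix}X&Y^\top\\Y&Z\end{smallmatrix}\right)\), the new
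block \(S\) must be
\[
  Z-Y(X+tI)^{-1}Y^\top,\qquad
  \frac{\nu+m}{\nu+\tr X}\,Z,\qquad\text{or}\qquad
  \Bigl(\frac{\det Z}{\det P}\Bigr)^{1/(\nu+m)}Z,
\]
up to exchanging matrices with their inverses. The BFGS, DFP, Hoshino, and
Oren--Luenberger sized updates thus arise as solutions of one functional
equation.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*,itemsep=0.2em]
\item \textbf{Classification.}
Theorem~\ref{thm:classification} lists all continuous covariant solutions of
\eqref{eq:composition} for \(d\ge4\). Exactly two preserve the determinant.

\item \textbf{Symmetric selection.}
No symmetric invariant divergence has composing projections at determinant one.
On the full cone, an exact Pythagorean law singles out the S-divergence
(Theorem~\ref{thm:symmetric}).

\item \textbf{Optimal batching defect.}
Among self-dual determinant-one rules, continuous or not, the smallest possible
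violation of \eqref{eq:composition} at radius \(r\) has order
\(\min\{r,r^3\}\). The AIRM projection has this order at every radius and in
every dimension \(d\ge4\) (Theorem~\ref{thm:defect}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:rules} defines update rules. The three results are stated in
Sections~\ref{sec:classification}--\ref{sec:defect} and proved in
Appendices~\ref{app:classification}--\ref{app:defect}.
Appendix~\ref{app:comparison} compares them with the nearest earlier theorems.

\section{Related Work}
\label{sec:related}

\paragraph{Secant families and sizing.}
The single-secant form of our first family is the parameterization of
\citet{shanno1970}, and its self-dual member is due to \citet{hoshino1972}.
Sizing was introduced by \citet{oren1974} and given a variational meaning by
\citet{dennis1993}. \citet{fletcher1991} derived BFGS and DFP from the
log-determinant divergence. \citet{kanamori2013} extended this to other Bregman
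divergences, and their power potentials yield part of our determinant-sized
family for one secant. Block updates are developed by \citet{schnabel1983} and
\citet{oleary1994}. We claim none of these formulas. Our result is that the
list containing them is complete.

\paragraph{Sequential and block updates.}
Block BFGS agrees with successive BFGS updates along conjugate directions
\citep{gratton2011}, and \citet[Proposition~2.3]{gower2014} prove this for both
BFGS and DFP. These statements verify composition for the two endpoints of our
first family. We know of no earlier converse. The use of composition as an
axiom follows \citet{csiszar1991}, who calls it transitivity and combines it
with regularity and coordinatewise locality to characterize Bregman projections
of vectors. Here only secant constraints are available, and congruence
covariance takes the place of locality.

\paragraph{Invariant geometry and Pythagorean laws.}
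We use standard facts about AIRM \citep{bhatia2007} and projections in Hadamard
spaces \citep{bacak2014}. \citet{li2026} proves a Pythagorean inequality for
nested action fibers, but does not compare different batchings. The
divergences of Section~\ref{sec:symmetric} are those of \citet{chebbi2012}.
Their symmetric member is the S-divergence, which is a squared metric
\citep{sra2016}. They are multiples of Gaussian R\'enyi divergences, for which
generalized Pythagorean theorems are known \citep{wong2018}. The new statement
in that section is uniqueness.

\paragraph{Scope.}
The data are exact and nested, and a rule sees only the current matrix and the
fiber. Covariance excludes updates that use a fixed Euclidean structure or a
sparsity pattern.

\section{Update Rules on Action Fibers}
\label{sec:rules}

Write \(\SPD^d\) for the real positive definite cone, \(\Pd_d\) for its
determinant-one slice, and \(\dai(P,Q)=\fro{\log(P^{-1/2}QP^{-1/2})}\). An
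\emph{action fiber} of rank \(m\), \(1\le m<d\), is a set \(F=F(A,B)\) with
\(A,B\in\mathbb R^{d\times m}\) and \(A^\top B\in\SPD^m\). Put \(n=d-m\). The
set \(F\cap\Pd_d\) is nonempty, closed, and totally geodesic \citep{li2026}.
Congruence and inversion permute the fibers:
\[
  gF(A,B)g^\top=F(g^{-\top}A,gB),\qquad F(A,B)^{-1}=F(B,A).
\]

\begin{definition}[Update rule]
A \emph{rule} assigns to each action fiber a map \(\U_F:\SPD^d\to F\) that fixes
\(F\) pointwise, in such a way that
\[
  \U_{gFg^\top}(gPg^\top)=g\,\U_F(P)\,g^\top\qquad(g\in\GL_d).
\]
A \emph{determinant-one rule} is defined in the same way, with maps
\(\Pd_d\to F\cap\Pd_d\) and \(|\det g|=1\). A rule of either kind is
\emph{continuous} if every \(\U_F\) is, and it \emph{composes} if
\eqref{eq:composition} holds. Its \emph{dual} is
\(\U^*_F(P)=\U_{F^{-1}}(P^{-1})^{-1}\). It is \emph{self-dual} if \(\U^*=\U\).
\end{definition}

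A self-dual rule gives the same estimate whether it is applied to the Hessian or
to its inverse. The AIRM projection is a continuous self-dual determinant-one
rule, because congruence and inversion are isometries.

By covariance it is enough to describe a rule on the standard fibers
\(F_m=\{I_m\oplus S:S\in\SPD^n\}\). We write
\begin{equation}
  P=\begin{pmatrix}X&Y^\top\\Y&Z\end{pmatrix},\quad X\in\SPD^m,
  \qquad \U_{F_m}(P)=I_m\oplus S_m(P).
  \label{eq:blocks}
\end{equation}

\begin{lemma}[Standard position and homogeneous extension]
\label{lem:standard}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If \(F'\subset F\) and \(Q\in F'\cap\Pd_d\), a congruence with
\(|\det g|=1\) takes \((F,F',Q)\) to \((F_m,F_{m'},I)\), where \(m\le m'\).
\item Rules correspond bijectively to families \((S_m)_{1\le m<d}\) with
\(S_m(I_m\oplus Z)=Z\) and
\[
  S_m\bigl((O\oplus g)P(O\oplus g)^\top\bigr)=gS_m(P)g^\top
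  \qquad(O\in O(m),\ g\in\GL_n).
\]
\item A determinant-one rule extends to the determinant-preserving rule
\(P\mapsto\delta\,\U_{F/\delta}(P/\delta)\), where \(\delta=(\det P)^{1/d}\).
The extension preserves continuity, composition, and self-duality.
\end{enumerate}
\end{lemma}

\section{Classification of Composing Rules}
\label{sec:classification}

\subsection{The full cone}

\begin{theorem}[All composing rules]
\label{thm:classification}
Let \(d\ge4\). A continuous rule composes if and only if it or its dual is one
of the following, with the same parameter for all ranks \(m\):
\begin{align}
  S_m(P)&=Z-Y(X+tI_m)^{-1}Y^\top, && t\in[0,\infty],
  \label{eq:shanno}\\
  S_m(P)&=\frac{\nu+m}{\nu+\tr X}\,Z, && \nu\in[0,\infty),
  \label{eq:trace}\\
  S_m(P)&=\Bigl(\frac{\det Z}{\det P}\Bigr)^{1/(\nu+m)}Z,
  && \nu\in\mathbb R\setminus\{-1,\dots,-(d-1)\}.
  \label{eq:det}
\end{align}
Here \(t=\infty\) means \(S_m(P)=Z\). Duality acts on \eqref{eq:shanno} by
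\(t\mapsto1/t\), and \(t=1\) gives the only self-dual continuous composing rule.
\end{theorem}

In arbitrary coordinates, with \(G=A^\top B\) and \(t<\infty\), the update
\eqref{eq:shanno} is
\begin{equation}
  P^+=P+(1+t)BG^{-1}B^\top-(PA+tB)(A^\top PA+tG)^{-1}(PA+tB)^\top.
  \label{eq:intrinsic}
\end{equation}
If \(P\) estimates an inverse Hessian, the values \(t=0,1,\infty\) give block
DFP, Hoshino, and BFGS. Thus composition requires Shanno's parameter \(1+t\) to
be constant. A fixed proper convex combination of BFGS and DFP does not compose.

The rules \eqref{eq:trace} and \eqref{eq:det} multiply \(P\) by a scalar and then
apply BFGS. The scalar is computed from
\[
  \tr X=\tr(G^{-1}A^\top PA),\qquad
  \det Z/\det P=\det(G^{-1}B^\top P^{-1}B).
\]
For \(m=1\), the choice \(\nu=0\) in \eqref{eq:trace} is the Oren--Luenberger
factor. The ranges \(\nu>0\) and \(\nu<-d\) in \eqref{eq:det} give the
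power-potential updates of \citet{kanamori2013}.

\subsection{Determinant one}

\begin{corollary}[Two determinant-one rules]
\label{cor:two}
For \(d\ge4\), the continuous composing determinant-one rules are exactly
\begin{equation}
  \boxed{\;
  S_m(P)=\frac{Z}{(\det Z)^{1/n}}
  \qquad\text{and}\qquad
  S_m(P)=\frac{Z-YX^{-1}Y^\top}{\det(Z-YX^{-1}Y^\top)^{1/n}}.\;}
  \label{eq:two}
\end{equation}
They are distinct and dual to each other. For \(d=3\), every determinant-one rule
composes, and both this corollary and Theorem~\ref{thm:classification} fail.
\end{corollary}

\section{Symmetric Selection and Exact Pythagorean Laws}
\label{sec:symmetric}

An \emph{invariant divergence} on \(\SPD^d\) or \(\Pd_d\) is a continuous function
\(D(P,Q)\ge0\) that vanishes exactly when \(P=Q\), is invariant under the
congruences of that space, and has compact sublevel sets in \(Q\). A projection
of \(P\) is a minimizer of \(D(P,\cdot)\) on a fiber. On the slice, fibers are
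intersected with \(\Pd_d\). We call \(D\) \emph{Pythagorean} if, for every \(P\)
and every fiber, some \(P^+\) in the fiber satisfies
\begin{equation}
  D(P,Q)=D(P,P^+)+D(P^+,Q)\qquad\text{for all \(Q\) in the fiber}.
  \label{eq:pythagoras}
\end{equation}
Then \(P^+\) is the unique projection. Minimizing \eqref{eq:pythagoras} over a
smaller fiber shows that these projections compose.

\begin{proposition}[Variational form of the Shanno family]
\label{prop:variational}
For \(0<t<\infty\), the invariant divergence
\[
  D_t(P,Q)=\log\det\frac{P+tQ}{1+t}-\frac{\log\det P+t\log\det Q}{1+t}
\]
is Pythagorean on \(\SPD^d\), and its projection is \eqref{eq:intrinsic}.
\end{proposition}

\begin{theorem}[Rigidity of symmetric selection]
\label{thm:symmetric}
Let \(d\ge4\), and let \(D\) be a symmetric invariant divergence.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item On \(\Pd_d\), if projections are unique, then they do not compose. In
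particular, \(D\) is never Pythagorean.
\item On \(\SPD^d\), if projections are unique and compose, then they are the
block Hoshino update.
\item On \(\SPD^d\), if \(D\) is \(C^1\) and Pythagorean, then it is a positive
multiple of the S-divergence
\[
  D_1(P,Q)=\log\det\frac{P+Q}{2}-\frac12\log\det(PQ).
\]
\end{enumerate}
\end{theorem}

The inequality in the recovery theorem of \citet{li2026} therefore cannot be made
an identity by choosing another symmetric invariant divergence on \(\Pd_d\). It
can be made one by releasing the determinant. If \(P_1,\dots,P_k\) are successive
block Hoshino updates of \(P_0\) onto fibers containing \(H^{-1}\), then
\eqref{eq:pythagoras} telescopes to
\[
  \sum_{j=1}^kD_1(P_{j-1},P_j)=D_1(P_0,H^{-1})-D_1(P_k,H^{-1}).
\]

\section{Optimal Order of the Batching Defect}
\label{sec:defect}

Corollary~\ref{cor:two} leaves open whether a self-dual determinant-one rule can
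compose approximately. Define its \emph{batching defect} at radius \(r\) by
\[
  \Delta_\U(r)=\sup\bigl\{\dai\bigl(\U_{F'}\U_FP,\ \U_{F'}P\bigr):
  F'\subset F,\ P\in\Pd_d,\ \dai(P,F'\cap\Pd_d)\le r\bigr\}.
\]

\begin{theorem}[Unavoidable defect and optimality of AIRM]
\label{thm:defect}
There is an absolute constant \(c_0>0\) such that, for every \(d\ge4\), every
self-dual determinant-one rule \(\U\), and every \(r>0\),
\begin{equation}
  \Delta_\U(r)\ge c_0\min\{r,r^3\}.
  \label{eq:lower}
\end{equation}
Continuity of \(\U\) is not assumed. The AIRM projection satisfies
\begin{equation}
  \Delta_{\mathrm{AI}}(r)\le\min\{r,100r^3\}.
  \label{eq:upper}
\end{equation}
\end{theorem}

Far from the constraints, two batchings of the same data can differ by a fixed
fraction of the initial distance. Near them the discrepancy of the AIRM
projection is cubic, and no self-dual correction improves that order.

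\section{Discussion}
\label{sec:discussion}

\paragraph{Any two of three properties.}
For \(d\ge4\), a continuous rule can have any two of composition, self-duality,
and determinant preservation, but not all three. Composition and self-duality
force Hoshino. Composition and determinant preservation force \eqref{eq:two}.
The AIRM projection has the last two properties and violates the first by the
smallest possible order.

\paragraph{Source of the conflict.}
At fixed determinant, correcting one direction rescales all the others. A rule
that ignores the order of the corrections must choose its shape independently
of this rescaling. In \eqref{eq:shanno} that leaves \(t\in\{0,\infty\}\), whereas
self-duality requires \(t=1\).

\paragraph{Limits of the results.}
The constants in Theorem~\ref{thm:defect} are not optimized. The classification
concerns matrix estimates and does not rank the convergence speeds of the
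associated optimization methods.

\section*{Reproducibility Statement}

All results are mathematical and are proved in the appendices. The lower bounds
use explicit \(4\times4\) matrices that can be checked by hand.

\section*{Broader Impact Statement}

The results identify when a learned preconditioner depends on the schedule of
its observations. No data or deployed systems are involved.

\appendix

\section{Proof of the Classification}
\label{app:classification}

\subsection{Standard position and one-step maps}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
(a) Congruence by \(Q^{-1/2}\) puts \(I\) in both fibers. A fiber through \(I\)
consists of the positive matrices that fix a given subspace pointwise, and
nested fibers correspond to nested subspaces. An orthogonal map makes these
coordinate subspaces.

(b) A fiber determines \(\operatorname{col}A\) as the common kernel of the
differences of its elements. It therefore determines \((A,B)\) up to a common
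invertible right factor. Put \(E=(I_m,0)^\top\). A congruence \(g\) preserves
\(F_m\) exactly when \(gE=EO=g^{-\top}E\) for some \(O\). This says that \(g\) is
block diagonal with orthogonal leading block. By (a) the fibers of rank \(m\)
form one orbit, so a map equivariant under this stabilizer extends uniquely to
all of them.

(c) Covariance under scalar matrices and under \(|\det g|=1\), composition, and
self-duality follow by substitution. For continuity, use covariance and
\(F_m/\delta=g_\delta F_mg_\delta^\top\), where
\(g_\delta=\delta^{-1/2}I_m\oplus\delta^{m/(2n)}I_n\).
\end{proof}

For \(2\le j\le d\), define the \emph{one-step map}
\[
  T_j:\SPD^j\to\SPD^{j-1},\qquad T_j(P)=S_{d-j+1}(I_{d-j}\oplus P).
\]
It is equivariant under \(O(1)\times\GL_{j-1}\) and satisfies \(T_j(1\oplus Z)=Z\).
If the rule composes, then \(S_m=T_{d-m+1}\circ\cdots\circ T_d\), so the one-step
maps determine it. Moreover \(T_{j-1}T_j(P)=S_{d-j+2}(I_{d-j}\oplus P)\) for
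\(j\ge3\), which gives \emph{frame independence}:
\begin{equation}
  T_{j-1}T_j\bigl((O\oplus I)^\top P(O\oplus I)\bigr)=T_{j-1}T_j(P)
  \qquad(O\in O(2)).
  \label{eq:frame}
\end{equation}

The \emph{invariants} of
\(P=\left(\begin{smallmatrix}a&y^\top\\y&Z\end{smallmatrix}\right)\) are the pair
\[
  \xi=(a,p),\qquad p=a-y^\top Z^{-1}y=\frac{\det P}{\det Z}=\frac1{(P^{-1})_{11}}.
\]
They range over \(\bar\Omega=\{0<p\le a\}\). Put \(\Omega=\{0<p<a\}\) and
\(\one=(1,1)\).

\begin{lemma}[One-step normal form]
\label{lem:normal}
For any rule and \(j\ge3\), there are positive functions \(\gamma_j,\kappa_j\) on
\(\bar\Omega\), with \(\gamma_j(\one)=1\) and \(\kappa_j(a,a)=1\), such that
\begin{equation}
  T_j(P)=\gamma_j(\xi)\bigl(Z-k_j(\xi)yy^\top\bigr),\qquad
  k_j=\frac{1-\kappa_j}{a-p}\ \text{ on }\Omega.
  \label{eq:normal}
\end{equation}
The rank-one term is omitted when \(y=0\). For \(j=2\) we have
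\(T_2(P)=\gamma_2(\xi)Z\) with \(\gamma_2(\one)=1\). These functions are
continuous if the rule is.
\end{lemma}

\begin{proof}
By equivariance we may take \(Z=I\) and \(y=\sqrt{a-p}\,e_1\). The output commutes
with every orthogonal map fixing \(y\). Hence it equals
\(\gamma_j\diag(\kappa_j,1,\dots,1)\), and it is scalar if \(y=0\) or \(j=2\).
\end{proof}

We also need the formula for two steps. Split \(P\in\SPD^j\) as in
\eqref{eq:blocks} with \(m=2\). Write \(Y=(y_1,y_2)\) and \(x=X_{12}\). If the
first step has coefficients \(\gamma,k\), its output is
\begin{equation}
  \gamma\begin{pmatrix}X_{22}-kx^2&(y_2-kxy_1)^\top\\
  y_2-kxy_1&Z-ky_1y_1^\top\end{pmatrix}.
  \label{eq:intermediate}
\end{equation}
If the second step has coefficients \(\gamma',k'\), and \(l=\gamma k'\), then
\begin{equation}
  T_{j-1}T_j(P)=\gamma\gamma'(Z-YKY^\top),\qquad
  K=\begin{pmatrix}k+lk^2x^2&-lkx\\-lkx&l\end{pmatrix}.
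  \label{eq:twostep}
\end{equation}
Since \(\det K=kl\), it follows that
\begin{equation}
  K+(\det K)X\quad\text{is diagonal}.
  \label{eq:diagonal}
\end{equation}

\subsection{Rigidity of the shape}

\begin{lemma}[Constant Shanno parameter]
\label{lem:shape}
For a continuous composing rule and \(4\le j\le d\), there is \(t\in[0,\infty]\)
such that \(k_j=k_{j-1}=1/(a+t)\) on \(\Omega\). If \(0<t<\infty\), then
\(\gamma_j\equiv1\).
\end{lemma}

\begin{proof}
Take \(Z=I_{j-2}\) and \(0\prec C:=Y^\top Y\prec X\). Every such \(C\) occurs,
because \(j\ge4\). Let \(O_\theta\) be the rotation through \(\theta\). Apply
\eqref{eq:twostep} to \((O_\theta^\top XO_\theta,YO_\theta)\), and let
\(K_\theta\) be the resulting matrix \(K\), conjugated back to the original
frame. As \(Y\) has rank two, both steps have invariants in \(\Omega\). All
coefficients are therefore continuous in \((\theta,X,Y)\).

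\paragraph{Step 1: \(K_\theta\) does not depend on \(\theta\).}
By \eqref{eq:frame}, the output
\(S=\lambda_\theta^{-1}(I-YK_\theta Y^\top)\) is independent of \(\theta\), where
\(\lambda_\theta=1/(\gamma\gamma')\). Hence
\[
  K_\theta=C^{-1}-\lambda_\theta M,\qquad M=C^{-1}Y^\top SYC^{-1}.
\]
Assume first that \(C\) and \(X\) do not commute. Then the equation
\begin{equation}
  [C^{-1},X]=\lambda[M,X]
  \label{eq:commutator}
\end{equation}
has at most one solution \(\lambda\).

Suppose \(\lambda_\theta=\lambda_{\theta'}\) with \(0<|\theta-\theta'|<\pi/2\).
Then \(K_\theta=K_{\theta'}\). By \eqref{eq:diagonal}, the symmetric matrix
\(K_\theta+(\det K_\theta)X\) is diagonal in both frames, so it is scalar. Thus
\(K_\theta\) commutes with \(X\), and \(\lambda_\theta\) solves
\eqref{eq:commutator}.

The continuous periodic function \(\theta\mapsto\lambda_\theta\) is not injective
on any neighborhood of a maximum point. Its maximum value is therefore a limit
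of solutions of \eqref{eq:commutator}, and so is a solution. The same holds for
its minimum value. Hence \(\lambda_\theta\) and \(K_\theta\) are constant.
Noncommuting pairs are dense, so by continuity \(K_\theta=K\) is constant for all
\((X,Y)\) under consideration.

\paragraph{Step 2: the form of \(K\).}
Now \eqref{eq:diagonal} holds in every frame, so \(K+(\det K)X\) is scalar. If
\(\det K=0\), then \(K=0\), and \eqref{eq:twostep} gives \(k=l=0\) in every frame.
Put \(t=\infty\) in this case. Otherwise
\(K^{-1}=((\tr K)I-K)/\det K=X+tI\) for some real \(t\). By \eqref{eq:twostep},
\((K^{-1})_{11}=1/k\). In both cases the first step in every frame has
\(k=1/(a+t)\), where \(t\) depends only on \((X,Y)\).

\paragraph{Step 3: \(t\) is constant.}
Given \(\xi_i=(a_i,p_i)\in\Omega\) for \(i=1,2\), choose
\[
  X=\diag(a_1,a_2),\qquad C=\diag(a_1-p_1,a_2-p_2).
\]
The first step has invariants \(\xi_1\) in frame \(0\) and \(\xi_2\) in frame
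\(\pi/2\). Thus \(1/k_j-a\) takes a single value \(t\in\mathbb R\cup\{\infty\}\)
on \(\Omega\). If \(t\) is finite, then \(k_j\cdot(a+t)=1\) for every \(a>0\),
which forces \(t\ge0\).

In frame \(0\), \eqref{eq:intermediate} shows that the second step has invariants
\(\gamma\xi_2\), where \(\gamma=\gamma_j(\xi_1)\). Also \(l=K_{22}=1/(a_2+t)\).
Since \(\xi_2\) is arbitrary and \(\Omega\) is a cone,
\[
  k_{j-1}(a,p)=\frac1{a+\gamma_j(\xi_1)t}
  \qquad\text{for all }(a,p),\ \xi_1\in\Omega.
\]
This proves the lemma for \(t\in\{0,\infty\}\). For other \(t\), it makes
\(\gamma_j\) constant on \(\Omega\), and continuity at \(\one\) gives
\(\gamma_j\equiv1\).
\end{proof}

\subsection{Rigidity of the sizing factor}

The next proof uses the standard device of regularizing a functional equation
by integration \citep{aczel1966}.

\begin{lemma}[Trace or determinant]
\label{lem:sizing}
Let \(\mu,\tilde\mu:\bar\Omega\to(0,\infty)\) be continuous, with value \(1\) at
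\(\one\). Suppose that
\begin{equation}
  J(\xi_1,\xi_2)=\mu(\xi_1)\,\tilde\mu\bigl(\xi_2/\mu(\xi_1)\bigr)
  \label{eq:J}
\end{equation}
depends only on \((a_1+a_2,p_1p_2)\). Then \((\mu,\tilde\mu)\) is one of
\[
  (1,1),\qquad
  \Bigl(\frac{\nu+a}{\nu+1},\frac{\nu+1+a}{\nu+2}\Bigr)\ \ (\nu\ge0),\qquad
  \bigl(p^{1/(\nu+1)},p^{1/(\nu+2)}\bigr)\ \ (\nu\ne-1,-2).
\]
\end{lemma}

\begin{proof}
Let \(\eta=(a,p)\) range over a compact subset of \(\Omega\), and let
\(\xi_1\in\bar\Omega\) be close to \(\one\). Comparing \(J(\xi_1,\eta)\) with
\(J(\one,\cdot)=\tilde\mu\) gives
\begin{equation}
  \tilde\mu(a+a_1-1,pp_1)=\mu(\xi_1)\,\tilde\mu\bigl(\eta/\mu(\xi_1)\bigr).
  \label{eq:translation}
\end{equation}
Consider the distribution
\(L=\tilde\mu-a\,\partial_a\tilde\mu-p\,\partial_p\tilde\mu\) on \(\Omega\). If
\(L=0\), then \(\tilde\mu\) is homogeneous of degree one, and
\(J(\xi_1,\xi_2)=\tilde\mu(\xi_2)\). Symmetry of \(J\) would make \(\tilde\mu\) a
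positive constant, contradicting homogeneity. So \(L\ne0\).

For \(\chi\in C_c^\infty(\Omega)\), the function
\[
  G_\chi(\sigma)=\int\sigma\tilde\mu(\eta/\sigma)\chi(\eta)\,\dd\eta
  =\sigma^3\int\tilde\mu(\eta)\chi(\sigma\eta)\,\dd\eta
\]
is smooth, and \(G_\chi'(1)=\langle L,\chi\rangle\). Integrating
\eqref{eq:translation} against \(\chi\) shows that \(G_\chi(\mu(\xi_1))\) is the
restriction of a smooth function of \(\xi_1\) near \(\one\). Choose \(\chi\) with
\(G_\chi'(1)\ne0\) and invert \(G_\chi\) locally. It follows that the one-sided
derivatives
\[
  \alpha=\frac{\dd}{\dd s}\mu(1+s,1)\Big|_{0+},\qquad
  \beta=-\frac{\dd}{\dd s}\mu(1,e^{-s})\Big|_{0+}
\]
exist. Differentiating the integrated equation along these two curves, now for
arbitrary \(\chi\), gives
\[
  \partial_a\tilde\mu=\alpha L,\qquad p\,\partial_p\tilde\mu=\beta L,
  \qquad\text{and hence}\qquad \tilde\mu=(1+\beta+\alpha a)L.
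\]
In particular, \(1+\beta+\alpha a\) is not identically zero. Where it is nonzero,
\(\tilde\mu\) has continuous first derivatives and
\[
  \dd\log\tilde\mu=\frac{\alpha\,\dd a+\beta\,\dd p/p}{1+\beta+\alpha a}.
\]
The form on the right is closed only if \(\alpha\beta=0\).

If \(\alpha=0\), then \(\beta\ne-1\) and \(\tilde\mu=p^{\beta/(1+\beta)}\). If
\(\beta=0\), then \(\tilde\mu\) is a constant multiple of \(1+\alpha a\) on each
component of \(\{1+\alpha a\ne0\}\). Continuity and positivity of \(\tilde\mu\)
exclude a zero of \(1+\alpha a\) with \(a>0\). Thus \(\alpha\ge0\) and
\(\tilde\mu=(1+\alpha a)/(1+\alpha)\).

Finally, \(J(\xi,\one)=J(\one,\xi)\) gives \(\mu=p^\beta\) in the first case and
\(\mu=1+\alpha(a-1)\) in the second. Positivity of \(\mu\) requires
\(\alpha\le1\). Write the nonzero parameter, if there is one, as \(1/(\nu+1)\).
\end{proof}

\subsection{Completion of the classification}

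\begin{proof}[Proof of Theorem~\ref{thm:classification}]
Duality preserves continuity and composition. The proof has five steps.

\paragraph{Step 1: the listed rules compose.}
They are continuous rules by Lemma~\ref{lem:standard}(b). By part (a), it is
enough to consider \(F_{m'}\subset F_m\). Let \(X_m,Z_m\) denote the blocks of
\(P\) at rank \(m\).

For \eqref{eq:shanno} with \(t<\infty\), the matrix \(S_m(P)+tI\) is the Schur
complement of the leading block of \(P+tI\). Successive Schur complements equal
the joint one \citep{crabtree1969}, which gives composition. The case
\(t=\infty\) is immediate.

For the other two rules, write \(S_m(P)=Z_m/\mu\), and let \(\tilde\mu\) be the
divisor used by the second update. For \eqref{eq:trace},
\[
  \mu\tilde\mu=\frac{\mu(\nu+m)+\tr X_{m'}-\tr X_m}{\nu+m'}
  =\frac{\nu+\tr X_{m'}}{\nu+m'}.
\]
For \eqref{eq:det}, put \(w_m=\det P/\det Z_m=\mu^{\nu+m}\). Then
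\[
  \tilde\mu^{\nu+m'}=\mu^{-(m'-m)}w_{m'}/w_m=\mu^{-(\nu+m')}w_{m'}.
\]
In both cases \(\mu\tilde\mu\) is the divisor of the direct update.

\paragraph{Step 2: reduction to sized BFGS.}
Let a continuous rule compose, and let \(t\) be given by Lemma~\ref{lem:shape} for
\(j=d\). Suppose \(0<t<\infty\). Then \(T_d\) is the map
\(\Theta(P)=Z-yy^\top/(a+t)\). If \(T_j=\Theta\) and \(j\ge3\), apply
\eqref{eq:frame} to \(1\oplus Q\) and the transposition of the first two
coordinates. This gives
\[
  T_{j-1}(Q)=T_{j-1}(1\oplus\Theta(Q))=\Theta(Q).
\]
By induction every one-step map is \(\Theta\), so the rule is \eqref{eq:shanno}.

If \(t=0\), block inversion shows that \(T_d(P^{-1})\) is a multiple of
\(Z^{-1}\). The dual rule then has \(t=\infty\). It remains to treat
\(t=\infty\). Repeated use of Lemma~\ref{lem:shape} gives \(k_j=0\) for all
\(j\ge3\), so
\[
  T_j(P)=Z/\mu_j(\xi)\qquad(2\le j\le d),\qquad\mu_j=1/\gamma_j.
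\]
Fix \(j\ge3\), and define \(J\) by \eqref{eq:J} with
\((\mu,\tilde\mu)=(\mu_j,\mu_{j-1})\). For the rank-two splitting with \(Z=I\),
put \(W=X-Y^\top Y\). The output of two steps is \(I/J(\xi_1,\xi_2)\), where
\begin{equation}
  \xi_1=(X_{11},\det W/W_{22}),\qquad \xi_2=(X_{22},W_{22}).
  \label{eq:XW}
\end{equation}
By \eqref{eq:frame}, this value of \(J\) is unchanged when \(X\) and \(W\) are
conjugated by the same orthogonal matrix. So are \(a_1+a_2=\tr X\) and
\(p_1p_2=\det W\).

\paragraph{Step 3: the sizing equation for \(j\ge4\).}
Here all pairs \(0\prec W\prec X\) occur. Fix \((\xi_1,\xi_2)\in\Omega^2\). For
small \(\tau>0\) and all \(|x|,|w|\le\tau\), the matrices
\[
  X=\begin{pmatrix}a_1&x\\x&a_2\end{pmatrix},\qquad
  W=\begin{pmatrix}p_1+w^2/p_2&w\\w&p_2\end{pmatrix}
\]
satisfy \(0\prec W\prec X\) and \eqref{eq:XW}. In a frame with second vector
\((\sin\theta,\cos\theta)\), the pair \(\xi_2\) becomes
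\[
  \bigl(a_2+x\sin2\theta+O(\theta^2),\ p_2+w\sin2\theta+O(\theta^2)\bigr).
\]
Fix a sufficiently small \(\theta>0\). The first coordinate depends only on
\(x\), and the second only on \(w\). By the intermediate value theorem, these
points cover a neighborhood of \((a_2,p_2)\). Since \(\xi_2\) is a coordinate on
each level set of \((a_1+a_2,p_1p_2)\), the function \(J\) is locally constant on
those level sets.

The level set with values \((s,q)\) is, in this coordinate, the convex set
\(\{0<p_2<a_2<s-q/p_2\}\). Hence \(J(\xi_1,\xi_2)=J(\bar\xi,\bar\xi)\), where
\(\bar\xi=(s/2,\sqrt q)\). This identity extends by continuity to
\(\bar\Omega^2\), so Lemma~\ref{lem:sizing} applies to \((\mu_j,\mu_{j-1})\).

\paragraph{Step 4: the last pair.}
Let \(j=3\). By Step 3 for \(j=4\), the function \(\mu_3\) depends only on \(a\)
or only on \(p\). Transposing the first two coordinates of \(1\oplus Q\) gives
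\(\mu_2(\xi)=\mu_3(\xi)\mu_2(\one/\mu_3(\xi))\). Thus \(\mu_2\) depends on the
same variable, and \(J\) depends only on \((a_1,a_2)\) or only on \((p_1,p_2)\).

Take \(Y=0\), so that \(W=X\), and start from diagonal \(X\). A rotation makes
\(X_{22}\) equal to the arithmetic mean of the eigenvalues, and another makes it
their geometric mean. By \eqref{eq:XW}, \(J\) depends only on \(a_1+a_2\) in the
first case and only on \(p_1p_2\) in the second. So Lemma~\ref{lem:sizing} also
applies to \((\mu_3,\mu_2)\).

In that lemma either function determines the type and parameter of the pair.
Matching consecutive pairs shows that the functions \(\mu_{d-i}\),
\(0\le i\le d-2\), are all \(1\), or all \((\nu+i+a)/(\nu+i+1)\), or all
\(p^{1/(\nu+i+1)}\), with \(\nu\) in the stated range. These are the one-step maps
of BFGS, \eqref{eq:trace}, and \eqref{eq:det}, respectively.

\paragraph{Step 5: duality.}
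For \(0<t<\infty\), rule \eqref{eq:shanno} says that \((S_m(P)+tI)^{-1}\) is the
trailing block of \((P+tI)^{-1}\). The identity
\((P^{-1}+t^{-1}I)^{-1}=tI-t^2(P+tI)^{-1}\) shows that its dual has parameter
\(1/t\). Block inversion exchanges \(t=0\) and \(t=\infty\). More generally, it
exchanges rules with \(k_d=0\) and rules with \(k_d=1/a\), so none of these is
self-dual.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
By Lemma~\ref{lem:standard}(c), we must find the determinant-preserving rules in
Theorem~\ref{thm:classification}. This property is invariant under duality. For
\(m=1\) and \(P=a\oplus I\), the three formulas give determinants
\[
  1,\qquad\Bigl(\frac{\nu+1}{\nu+a}\Bigr)^{d-1},\qquad a^{-(d-1)/(\nu+1)}.
\]
Only the last, with \(\nu=-d\), equals \(a\) identically. That rule preserves all
determinants. On \(\Pd_d\), it and its dual are \eqref{eq:two}.

For \(d=3\), a rank-two fiber meets \(\Pd_3\) in one point, so composition is
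automatic. Any continuous positive \(\kappa_3\) with \(\kappa_3(a,a)=1\) defines a
continuous composing determinant-preserving rule: use \eqref{eq:normal} with
\(\gamma_3=(p/\kappa_3)^{1/2}\), and put \(S_2(P)=\det P\). This family is
infinite-dimensional.
\end{proof}

\section{Proofs for Symmetric Selection}
\label{app:symmetric}

\begin{proof}[Proof of Proposition~\ref{prop:variational}]
The function \(D_t\) is the sum of
\(\log\frac{\lambda+t}{1+t}-\frac{\log\lambda}{1+t}\) over the eigenvalues of
\(Q^{-1}P\). Each term is positive for \(\lambda\ne1\) and tends to infinity as
\(\lambda\to0\) or \(\lambda\to\infty\). So \(D_t\) is an invariant divergence.

Take \(F=F_m\), \(Q=I_m\oplus\Sigma\), and \(P^+=I_m\oplus S\), with \(S\) from
\eqref{eq:shanno}. Then
\[
  \det(P+tQ)=\det(X+tI)\det(S+t\Sigma),\qquad
  \det(P^++tQ)=(1+t)^m\det(S+t\Sigma).
\]
Hence \(D_t(P,Q)-D_t(P^+,Q)\) is independent of \(\Sigma\). Evaluating it at
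\(Q=P^+\) gives \eqref{eq:pythagoras}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
Unique projections define a rule \(\U\), by invariance. This rule is continuous.
Indeed, if \(P_i\to P\), then \(D(P_i,\U_FP_i)\le D(P_i,\U_FP)\) is bounded. The
matrices \(P_i^{-1/2}(\U_FP_i)P_i^{-1/2}\) therefore lie in a compact set. Every
limit point of \(\U_FP_i\) minimizes \(D(P,\cdot)\) on the fiber, and so equals
\(\U_FP\).

The rule is also self-dual. The geometric mean
\(g=P^{1/2}(P^{-1/2}QP^{-1/2})^{1/2}P^{1/2}\) satisfies \(gP^{-1}g=Q\) and
\(gQ^{-1}g=P\), and has determinant one if \(P\) and \(Q\) do. Thus
\(D(P^{-1},Q^{-1})=D(Q,P)=D(P,Q)\). Parts (a) and (b) now follow from
Corollary~\ref{cor:two} and Theorem~\ref{thm:classification}.

For (c), the projection is Hoshino by (b). Put \(f(P)=D(P,I)\) and
\(\phi(a)=f(a\oplus I)\), so that \(\phi(1)=\phi'(1)=0\). Apply
\eqref{eq:pythagoras} on \(F_1\) with \(P=a\oplus Z\) and \(Q=I\). It gives
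\(f(a\oplus Z)=\phi(a)+f(1\oplus Z)\). Orthogonal invariance and iteration yield
\(f(P)=\sum_i\phi(\lambda_i(P))\).

Next take
\[
  P=\begin{pmatrix}1&\sqrt{cz}\\\sqrt{cz}&z\end{pmatrix}\oplus I,
  \qquad P^+=\diag(1,z-cz/2)\oplus I,\qquad 0\le c<1.
\]
By invariance, \(f(P)-f(P^+)=D(P,P^+)\) does not depend on \(z>0\). For
\(z\ne1\), the leading block has eigenvalues \(1-cz/(z-1)+O(c^2)\) and
\(z+cz/(z-1)+O(c^2)\). Differentiating at \(c=0\) shows that
\[
  \phi'(z)\Bigl(\frac z{z-1}+\frac z2\Bigr)=\phi'(z)\,\frac{z(z+1)}{2(z-1)}
\]
is independent of \(z\). Hence \(\phi\) is a multiple of
\(\log\frac{1+z}2-\frac12\log z\). The multiple is positive because \(D\) is
positive off the diagonal.
\end{proof}

\section{Proofs for the Batching Defect}
\label{app:defect}

\subsection{Upper bound for the AIRM projection}

\begin{proof}[Proof of \eqref{eq:upper}]
Let \(\Pi,\Pi'\) be the projections onto \(F\cap\Pd_d\supset F'\cap\Pd_d\).
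Projection onto a closed convex set in a Hadamard space is nonexpansive
\citep{bacak2014}. Therefore
\(\dai(\Pi'\Pi P,\Pi'P)\le\dai(\Pi P,P)\le r\). This proves \eqref{eq:upper} for
\(r\ge1/8\).

Let \(r<1/8\). By Lemma~\ref{lem:standard}(a), assume that both fibers are
standard and \(\Pi'P=I\). Let \(\mathcal T\supset\mathcal T'\) be the tangent
spaces at \(I\) of the determinant-one fibers. Then \(P=e^N\) with \(\fro N\le r\)
and \(N\perp\mathcal T'\). Let \(N_1\) be the orthogonal projection of \(N\) onto
\(\mathcal T\). It is also orthogonal to \(\mathcal T'\), so \(\Pi'e^{N_1}=I\).
Define
\[
  E(z)=e^{-zN_1/2}e^{zN}e^{-zN_1/2},\qquad f(z)=\log E(z).
\]
Congruence by \(e^{-N_1/2}\) preserves \(F\cap\Pd_d\) and sends \((e^{N_1},P)\) to
\((I,E(1))\). On this fiber, \(\frac12\dai(E(1),\cdot)^2\) is \(1\)-strongly
geodesically convex, with gradient \(-\operatorname{proj}_{\mathcal T}f(1)\) at
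\(I\). The distance to its minimizer is at most the gradient norm, as in the
residual certificate of \citet{li2026}. Since \(f'(0)=N-N_1\perp\mathcal T\),
\[
  \dai(\Pi'\Pi P,I)\le\dai(\Pi P,e^{N_1})\le\fro{f(1)-f'(0)}.
\]
For complex \(|z|\le1/(4r)\) we have \(\fro{E(z)-I}\le e^{1/2}-1<2/3\). The
logarithmic series makes \(f\) holomorphic there, with \(\fro{f(z)}\le\log3\).
Also \(f\) is odd, because \(E(-z)=E(z)^{-1}\). Cauchy's estimates give
\[
  \fro{f(1)-f'(0)}\le\log3\,\frac{(4r)^3}{1-(4r)^2}\le100r^3.\qedhere
\]
\end{proof}

\subsection{The shape forced by a small defect}

A self-dual determinant-one rule in dimension \(d\) restricts to one in dimension
four, by using the matrices \(I_{d-4}\oplus P\) and the fibers \(I_{d-4}\oplus F\).
This restriction is isometric and does not increase the defect. We may therefore
assume \(d=4\), and we abbreviate \(\Delta=\Delta_\U\).

Lemma~\ref{lem:normal} applies to the homogeneous extension, with no continuity
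or composition hypothesis. Determinant preservation gives
\begin{equation}
  \gamma_j=(p/\kappa_j)^{1/(j-1)}\qquad(j=3,4).
  \label{eq:gamma}
\end{equation}
For \(Z=I_2\) and \(y=\sqrt{a-p}\,e_1\), the inverse of
\(\left(\begin{smallmatrix}a&y^\top\\y&Z\end{smallmatrix}\right)\) has invariants
\((1/p,1/a)\) and trailing block \(\diag(a/p,1)\). Self-duality thus gives
\(\kappa_3(a,p)\kappa_3(1/p,1/a)=p/a\). In particular,
\begin{equation}
  \kappa_3(a,p)=\sqrt{p/a}\qquad\text{if }ap=1.
  \label{eq:balanced}
\end{equation}

Fix \(\rho>0\) and put \(\varepsilon=2\sqrt2\,\Delta(6\rho)\), which we may assume
finite. Let \(P\in\Pd_4\) satisfy \(\dai(I,P)\le6\rho\). In every orthonormal
frame of the first two coordinates, the output of \(T_3T_4\) lies within
\(\Delta(6\rho)\) of \(S_2(P)\). Determinant-one matrices proportional to
\(\diag(\omega,z)\) and \(\diag(\omega',z)\) are at distance
\(|\log(\omega/\omega')|/\sqrt2\). So if two frames give outputs of this form,
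then
\begin{equation}
  |\log(\omega/\omega')|\le\varepsilon.
  \label{eq:compare}
\end{equation}

\begin{lemma}[Approximate geometric mean]
\label{lem:geometric}
If \((a,p)\) are the invariants of a matrix with spectrum in \([e^{-\rho},e^\rho]\),
then
\[
  \bigl|\log\kappa_4(a,p)-\tfrac12\log(p/a)\bigr|\le\varepsilon,\qquad
  \bigl|\log\kappa_3(a,p)-\tfrac12\log(p/a)\bigr|\le2\varepsilon.
\]
\end{lemma}

\begin{proof}
Compress the matrix to a plane containing \(e_1\) and \((0,Z^{-1}y)\). This gives
\(Q\in\SPD^2\) with the same invariants and with spectrum in \([e^{-\rho},e^\rho]\).
For \(|\log\sigma|\le\rho\), put
\[
  P=\sigma^3\oplus Q\oplus z,\qquad z=(\sigma^3\det Q)^{-1}.
\]
Then \(\dai(I,P)^2\le(9+2+25)\rho^2=(6\rho)^2\).

Imposing the first coordinate gives \(\sigma(Q\oplus z)\), by \eqref{eq:gamma}.
The final output is then proportional to
\(\diag(\kappa_3(\sigma a,\sigma p)Q_{22},z)\). In the opposite order, it is
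proportional to \(\diag(\kappa_4(a,p)Q_{22},z)\). By \eqref{eq:compare},
\[
  |\log\kappa_4(a,p)-\log\kappa_3(\sigma a,\sigma p)|\le\varepsilon.
\]
Since \(a,p\in[e^{-\rho},e^\rho]\), we may take \(\sigma=(ap)^{-1/2}\). Then
\eqref{eq:balanced} gives the first estimate. Taking \(\sigma=1\) gives the second.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of \eqref{eq:lower}]
Since \(\Delta\) is nondecreasing, it suffices to treat sufficiently large and
sufficiently small radii. All constants and thresholds below are absolute.

\paragraph{Step 1: large radii.}
Let \(u\ge1\), \(\rho=3u\), \(h=e^{-u}\), and \(c=1-h\). We claim that
\begin{equation}
  \varepsilon=2\sqrt2\,\Delta(18u)\ge\frac{u-2\log2}{26}.
  \label{eq:large}
\end{equation}
We may assume \(\varepsilon\le u/2\). Lemma~\ref{lem:geometric} applies whenever
\begin{equation}
  h^2\le p\le a\le1,
  \label{eq:range}
\end{equation}
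because
\(\left(\begin{smallmatrix}a&\sqrt{a-p}\\\sqrt{a-p}&1\end{smallmatrix}\right)\)
then has spectrum in \([h^2/2,2]\). Consider
\[
  P=\begin{pmatrix}1&\sqrt{hc}&0\\\sqrt{hc}&1&\sqrt c\\0&\sqrt c&1\end{pmatrix}
  \oplus h^{-2}.
\]
Its eigenvalues are \(1\), \(1\pm\sqrt{1-h^2}\), and \(h^{-2}\). So \(P\in\Pd_4\)
and \(\dai(I,P)\le6\rho\).

Impose \(e_1\) first. The invariants are \((1,h)\). Put \(b_1=\kappa_4(1,h)\),
which satisfies \(h\le e^{-\varepsilon}h^{1/2}\le b_1\le1\). The intermediate
matrix is
\[
  (h/b_1)^{1/3}\left[
  \begin{pmatrix}c+hb_1&\sqrt c\\\sqrt c&1\end{pmatrix}\oplus h^{-2}\right].
\]
Its invariants \((h/b_1)^{1/3}(c+hb_1,hb_1)\) satisfy \eqref{eq:range}. The final
output is proportional to \(\diag(\omega,h^{-2})\), where
\[
  \omega\ge e^{-2\varepsilon}\sqrt{\frac{hb_1}{c+hb_1}}
  \ge e^{-5\varepsilon/2}h^{3/4}.
\]

Now impose \(e_2\) first. The invariants are \((1,h^2)\). Put
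\(b_2=\kappa_4(1,h^2)\), which satisfies \(h^2\le b_2\le e^\varepsilon h\le1\).
The intermediate matrix is \((h^2/b_2)^{1/3}(V\oplus h^{-2})\), where
\[
  V_{11}=\frac{1+hb_2}{1+h}\le1,\qquad
  V_{22}=\frac{h+b_2}{1+h}\le1,\qquad \det V=b_2.
\]
Its invariants \((h^2/b_2)^{1/3}(V_{11},b_2/V_{22})\) satisfy \eqref{eq:range}.
The final output is proportional to \(\diag(\omega',h^{-2})\), where
\[
  \omega'\le e^{2\varepsilon}V_{22}\sqrt{\frac{b_2}{V_{11}V_{22}}}
  \le e^{2\varepsilon}\sqrt{b_2(h+b_2)}\le\sqrt2\,e^{3\varepsilon}h.
\]
Now \eqref{eq:compare} gives
\(\varepsilon\ge u/4-11\varepsilon/2-\frac12\log2\), which is \eqref{eq:large}.

\paragraph{Step 2: a model rule at small radii.}
For \(j=3,4\), let \(\widehat T_j\) be the map \eqref{eq:normal} with
\(\kappa_j=\sqrt{p/a}\) and \(\gamma_j\) given by \eqref{eq:gamma}. Its
coefficients are
\[
  k=\frac1{a+\sqrt{ap}},\qquad \gamma=(ap)^{1/(2j-2)}.
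\]
So \(\widehat T_j\) is analytic, including at \(y=0\), and maps the identity to the
identity. For small \(u>0\), take
\[
  P=\begin{pmatrix}1+u&0&u\\0&1-u&0\\u&0&1\end{pmatrix}\oplus z,
\]
with \(z=1+O(u^2)\) chosen so that \(\det P=1\). Here \(X=\diag(1+u,1-u)\) and
\(Y=ue_1e_1^\top\). Formula \eqref{eq:twostep} applies to
\(\widehat T_3\widehat T_4\). Since \(k\) is homogeneous of degree \(-1\), the
factor \(\gamma\) cancels in \(l\). In frame \(\theta\), the output is
proportional to \(\diag(1-u^2(K_\theta)_{11},z)\), with \(K_\theta\) expressed in
the original coordinates.

In frame \(0\), we have \(x=0\), \(a=1+u\), and \(p=1+u-u^2\). Thus
\((K_0)_{11}=\frac12-\frac u2+O(u^2)\). In frame \(\pi/4\), the rotated \(X\) has
unit diagonal and \(|x|=u\). Both \(k\) and \(l\) are then \(\frac12+O(u^2)\), so
\[
  K_{\pi/4}=\tfrac12I-\tfrac14(X-I)+O(u^2),\qquad
  (K_{\pi/4})_{11}=\tfrac12-\tfrac u4+O(u^2).
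\]
The two model outputs are therefore at distance \(u^3/(4\sqrt2)+O(u^4)\).

\paragraph{Step 3: transfer to the given rule.}
Let \(P_\theta\) denote \(P\) in frame \(\theta\in\{0,\pi/4\}\). For small \(u\),
both \(P_\theta\) and \(\widehat T_4P_\theta\) lie within AIRM distance \(C_1u\) of
the identity. Put \(\rho=(C_1+1)u\). If \(\varepsilon>u^3\), there is nothing to
prove.

Otherwise, Lemma~\ref{lem:geometric} and \eqref{eq:gamma} give
\(\dai(T_4P_\theta,\widehat T_4P_\theta)\le\varepsilon\). Hence \(T_4P_\theta\)
has spectrum in \([e^{-\rho},e^\rho]\), and a second use of the lemma gives
\(\dai(T_3T_4P_\theta,\widehat T_3T_4P_\theta)\le2\varepsilon\). The fixed map
\(\widehat T_3\) is Lipschitz near the identity, so
\[
  \dai(T_3T_4P_\theta,\widehat T_3\widehat T_4P_\theta)\le C_2\varepsilon.
\]
The two true outputs are at distance at most \(2\Delta(6\rho)\le\varepsilon\).
By Step 2,
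\[
  \frac{u^3}{4\sqrt2}+O(u^4)\le(2C_2+1)\varepsilon.
\]
Thus \(\Delta(6(C_1+1)u)\ge c_1u^3\) for all sufficiently small \(u\), with
\(c_1>0\) absolute.
\end{proof}

\section{Closest-Work Comparison}
\label{app:comparison}

Table~\ref{tab:comparison} lists the nearest earlier results and what is added
to each.

\begin{table}[ht]
\centering
\footnotesize
\begin{tabular}{@{}p{0.24\textwidth}p{0.33\textwidth}p{0.36\textwidth}@{}}
\toprule
Work & Earlier result & Added here\\
\midrule
\citet{li2026}
& Nested AIRM projections satisfy a Pythagorean inequality
& Their batching defect has order \(\min\{r,r^3\}\), which no self-dual
determinant-one rule improves\\[0.3em]
\citet{gratton2011}; \citet{gower2014}
& Block BFGS and DFP split into sequential updates
& All continuous covariant composing rules, with the sharp threshold
\(d\ge4\)\\[0.3em]
\citet{dennis1993}; \citet{kanamori2013}
& Particular measures of change produce sized updates
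& Composition permits only trace or determinant sizing, and only for BFGS or
DFP\\[0.3em]
\citet{csiszar1991}
& Transitivity, regularity, and locality characterize Bregman projections of
vectors
& A matrix classification from secant constraints and congruence
covariance\\[0.3em]
\citet{chebbi2012}; \citet{sra2016}; \citet{wong2018}
& Metric and Pythagorean properties of log-determinant and R\'enyi divergences
& The S-divergence is determined by symmetry, invariance, and the Pythagorean
law on action fibers\\
\bottomrule
\end{tabular}
\caption{Relation to earlier results.}
\label{tab:comparison}
\end{table}

\end{document}
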